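# Low Error or Fast Access: Cell-Probe Lower Bounds for Sums over Differentially Private Sparse Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse histogram can be released under differential privacy so that single entries are read quickly and accurately from optimal space. We show that this fails for sums of entries, even for sums that need only a constant number of memory probes without privacy.

The $d$ coordinates are the possible rows of a table with $\Delta=k^{o(1)}$ attributes, each over an alphabet of suitable size $\mathrm{poly}(k)$. At most $k$ rows have a non-zero count, and no two of them agree on any attribute. A query asks for the total count of at most $k$ listed rows that agree on one attribute. With $\Theta(\log d)$-bit words, an ordinary index answers exactly with $O(1)$ probes, and thresholding makes it $\varepsilon$-differentially private with error $O(\log(d)/\varepsilon)$. The smaller error $O(\log(k)/\varepsilon)$ is achievable in the same space.

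We prove unconditionally that every $\varepsilon$-differentially private representation of size $\mathrm{poly}(d)$ with error $o(\log(d)/\varepsilon)$ needs $k^{1-o(1)}$ probes. For polylogarithmic $\Delta\ge\log k$ and $2\le r\le\sqrt{\log k}$, the optimal number of probes at error $\Theta(\log(d)/(r^2\varepsilon))$ is $k^{1-\Theta(1/r)}$. We also obtain separations for approximate privacy with small $\delta$, and for queries that fit in $O(1)$ words. The main tool is a multilevel pinning lemma, which controls the dependence among $\ell$-bit observations by conditioning on roughly $\ell^{1/r}$ samples.

## 1 Introduction

The Laplace mechanism [DMNS06] releases a histogram with error $O(1/\varepsilon)$ per entry, but its output is dense. Thresholding [KKMN09, CPST12] keeps the output sparse and raises the error to $O(\log(d)/\varepsilon)$, or $O(\log(1/\delta)/\varepsilon)$ under approximate privacy. Balcer and Vadhan [BV19] showed that sparse outputs cannot avoid such a loss. The ALP mechanism of Aumüller, Lebeda and Pagh [ALP21] avoids it by releasing a compact description of a dense vector. It combines low error, optimal space and fast access to single entries.

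How far does this combination extend? One might expect that privacy never obstructs fast access. Building an index is post-processing, so one can privatize the data first and index the result. But this needs a private output that is again a sparse dataset, and so it incurs the error of thresholding. The more accurate representations are not datasets, and it is unclear how to index them.

This leads to a general question. Suppose that a family of counting queries has a small and fast data structure, and also a small and accurate private representation. Must it have a private representation that is small, accurate and fast?

### 1.1 Our results

The answer is no, and the failure occurs for a basic database structure, the secondary index. We view the coordinates of a histogram $x$ as rows $y=(y_1,\dots,y_\Delta)$. A *list query* names an attribute $j$, a value $g$, and a list of rows with $y_j=g$. It asks for the total count of those rows.

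We call $x$ *keyed* if every attribute is a key, meaning that no two non-zero rows agree on any attribute. An index on attribute $j$ then finds the only row that can contribute. We require privacy on all $k$-sparse inputs, and accuracy and speed only on keyed inputs. Our alphabet has size $\mathrm{poly}(k)$, so $\log d=\Theta(\Delta\log k)$.

**Theorem 1.1 (Informal version of Theorems 7.1 and 7.2).** *Consider keyed $k$-sparse histograms with $\Delta=k^{o(1)}$, lists of length at most $k$, and words of $\Theta(\log d)$ bits.*

1. *Without privacy, $O(k\log d)$ bits and $O(1)$ probes give exact answers.*
2. *With $\varepsilon$-differential privacy and the same space, error $O(\log(d)/\varepsilon)$ is achievable with $O(1)$ probes, and error $O(\log(k)/\varepsilon)$ with $O(k)$ probes.*
3. *Every $\varepsilon$-differentially private representation with $d^{O(1)}$ cells and error $o(\log(d)/\varepsilon)$ needs $k^{1-o(1)}$ probes.*
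4. *If $\Delta\ge\log k$ is polylogarithmic in $k$ and $2\le r\le\sqrt{\log k}$, the optimal number of probes with $d^{O(1)}$ cells and error $\Theta(\log(d)/(r^2\varepsilon))$ is $k^{1-\Theta(1/r)}$.*

Thus any asymptotic improvement on the error of thresholding raises the number of probes from constant to almost linear. The lower bound allows arbitrary encodings, adaptive probes, unlimited computation, and enough space to write down the dense vector. It needs only success probability $2/3$ per query, and the hard input consists of uniformly random rows. For $\delta\le(\varepsilon/\ln 2d)^2$, the same transition occurs at error $\min\{\log d,\log(1/\delta)\}/\varepsilon$.

Theorem 1.1 counts probes to the representation and does not charge for reading the query, which is long. Theorem 7.3 gives separations for queries of $O(1)$ words, one of them on a word RAM with long words.

### 1.2 Techniques

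One way to support $\Delta$ indexes privately is to make a separate noisy copy for each, dividing the privacy budget by $\Delta$. A better representation would let the indexes share what they reveal about a row. We show that substantial sharing forces a query to read almost $k$ cells.

The proof has three steps. First, a query that makes few probes cannot tailor its addresses to most rows on its list. We deduce that a random query with the right attribute value finds strong evidence about a stored row, even when that row is not on its list.

Second, privacy limits what the memory reveals about the attributes of a stored row. We can therefore replace these queries by small bundles of queries that are exactly independent of the memory.

Third, we show that the evidence from the $\Delta$ attributes adds up to more than privacy permits. The difficulty is that different attributes may supply the same evidence. The usual remedy is to condition on random observations until new ones are nearly independent [Mon08, RT12]. For $\ell$-bit observations this uses about $\ell$ samples, or $\ell^2$ bits, and so it stops at $\ell\approx\sqrt k$. We instead build $r$ levels of resampled observations, each carrying much less information than the previous one. Roughly $\ell^{1/r}$ samples then suffice, and the evidence adds up to within a factor $r$.

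### 1.3 Overview

Section 2 sets up the problem and Section 3 discusses earlier work. Section 4 gives the upper bounds. Section 5 develops multilevel pinning, which Section 6 uses to prove the lower bound. Section 7 combines the bounds. Sections 8 and 9 give practical remarks and open problems.

## 2 Preliminaries

**Problem Setup.** Let $2\le\Delta\le k$, and let $q$ be the least power of $4$ with $q\ge100\Delta k^2$. The set of rows is $\mathcal U=[q]^\Delta$, and $d=q^\Delta$. An input is a histogram $x\in\{0,\dots,d\}^{\mathcal U}$ with at most $k$ non-zero entries. A lower bound for these inputs also holds for real vectors.

Let $\mathcal U_{j,g}=\{y\in\mathcal U:y_j=g\}$. A query is a triple $Q=(j,g,L)$, where $L=(L_1,\dots,L_t)$ is a list of $t\le k$ rows of $\mathcal U_{j,g}$. Its answer is the sum of $x_y$ over the distinct rows $y$ in $L$. If $x$ is keyed, at most one term is non-zero. Asymptotic statements refer to $k\to\infty$.

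**Model of Computation.** We use the cell-probe model [Yao81]. A mechanism outputs a memory $Z$ of $S$ cells, each of $w\ge\log d$ bits. The query algorithm probes cells adaptively, and all computation is free. In the lower bound, the mechanism and the query algorithm may also share a random string $\xi$ at no cost. It is independent of the input and includes the coins of the query algorithm. Our upper bounds do not use $\xi$.

**Utility Measures.** A representation has *error $\alpha$ with $p$ probes* for a query family if the following holds for every keyed input and every query in the family. With probability at least $2/3$, the query algorithm makes at most $p$ probes and returns a value within $\alpha$ of the answer. We take $p\ge1$.

**Differential Privacy.** A mechanism is $(\varepsilon,\delta)$-differentially private if, for all $k$-sparse $x,x'$ with $\|x-x'\|_1\le1$ and all events $E$,
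$$\Pr_x[(\xi,Z)\in E]\le e^\varepsilon\Pr_{x'}[(\xi,Z)\in E]+\delta .$$
We assume $d^{-1/2}\le\varepsilon\le1$ and $0\le\delta\le1/2$, and set $\log(1/0)=\infty$. We use post-processing, composition, group privacy and the Laplace mechanism as presented in [DR14]. Recall that $\Pr[\mathrm{Lap}(b)\ge\tau]=\frac12e^{-\tau/b}$ for $\tau\ge0$.

**Probabilistic Tools.** Mutual information $I$ and divergence $D$ are measured in nats. Besides the chain rule and data processing, we use three standard facts. The first also holds conditionally.

* **(F1)** If $A_1,\dots,A_n$ are independent, then $\sum_iI(A_i;Y)\le I(A_1,\dots,A_n;Y)$. If they are independent given $Y$, the reverse inequality holds.
* **(F2)** For any distribution $\mu_G$ depending only on $G$, we have $I(A;Y\mid G)\le\mathbb E\,D(\mathrm{law}(A\mid Y,G)\,\|\,\mu_G)$.
* **(F3)** Let $\phi>0$, and for each fixed $y$ let $\bar\phi(y,G)=\mathbb E[\phi(y,A,G)\mid G]$. Then
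$$\mathbb E\ln\phi(R,A,G)\le\mathbb E\ln\bar\phi(R,G)+I(R;A\mid G).$$

Fact (F3) is the Donsker–Varadhan inequality. The ratio $\phi/\bar\phi$ has mean $1$ when $R$ and $A$ are drawn independently given $G$.

**Definition 2.1.** Distributions $\nu_{j,g}$ on lists of $t$ rows of $\mathcal U_{j,g}$ are *mixing* if each $L_i$ is uniform on $\mathcal U_{j,g}$ and, for all $f:\mathcal U_{j,g}\to[0,1]$ with mean $\bar f$ and all $\gamma>0$,
$$\Pr\Big[\Big|\frac1t\sum_{i=1}^tf(L_i)-\bar f\Big|\ge\gamma\Big]\le2e^{-\gamma^2t/8}.$$
We write $\nu_j$ for the law of $(j,g,L)$ with $g$ uniform and $L\sim\nu_{j,g}$.

Independent uniform rows are mixing by Hoeffding's inequality. So is a stationary random walk on a regular graph whose non-trivial normalized eigenvalues have absolute value at most $1/2$. This is the expander Chernoff bound in the form given by Healy [Hea08]. Since $|\mathcal U_{j,g}|$ is a square, a constant power of the Margulis–Gabber–Galil graph is such a graph of constant degree [HLW06].

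**Hashing.** A universal hash function into $[M]$ makes any two distinct keys collide with probability at most $1/M$. For our domains and ranges it takes $O(1)$ words [CW79]. A static dictionary on $n$ keys, with $b$-bit keys and values, takes $O(nb)$ bits and has constant lookup time when $b=O(w)$ [FKS84].

## 3 Related work

**Private sparse histograms.** Korolova et al. [KKMN09] and Cormode et al. [CPST12] introduced the thresholding mechanisms. Kerschbaum, Lee and Wu [KLW25] give a pure private sparse histogram with fast deterministic construction time. The lower bound of Balcer and Vadhan [BV19] applies to mechanisms that output a sparse histogram. For list queries, we show that the logarithmic error is unavoidable whatever the form of the output, provided that access is fast.

For single entries, ALP has access time $O(\log d)$ under pure privacy [ALP21]. Lolck and Pagh [LP24] reduced this to $O(\log\log d)$ in expectation. Patel et al. [PPSY24] represent private sets by random linear systems, and prove lower bounds on error and space. Our lower bound concerns sums and says nothing about the constant-time access to single entries asked for in [ALP21].

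| Representation | Space | Probes | Error |
|---|---|---|---|
| Index, no privacy | $O(k\log d)$ bits | $O(1)$ | $0$ |
| Thresholding [CPST12], then an index | $O(k\log d)$ bits | $O(1)$ | $O(\log(d)/\varepsilon)$ |
| Hashed counters | $O(k\log d)$ bits | $O(k)$ | $O(\log(k)/\varepsilon)$ |
| *Grid mechanism (this work)* | $O(k\log d)$ bits | $k^{1-\Omega(1/r)}$ | $O(\log(d)/(r^2\varepsilon))$ |
| *Lower bound (this work)* | $d^{O(1)}$ cells | at least $k^{1-O(1/r)}$ | $O(\log(d)/(r^2\varepsilon))$ |

*Table 1: List queries on keyed inputs, with the parameters of Theorem 1.1(4). The last four rows are for $\varepsilon$-differential privacy.*

**Computational costs of privacy.** Under cryptographic assumptions, privacy can make a synopsis hard to construct [DNRRV09] and can increase working memory [DSWZ23]. Epasto, Lyu and Manurangsi [ELM26] prove an unconditional memory separation for user-level private streaming. Blocki et al. [BFGM25] show that privacy can force an algorithm to read much more of its input. Persiano and Yeo [PY19] prove cell-probe bounds for memories whose access pattern must be private. In our setting construction is free and accesses need no protection. We know of no earlier polynomial gap in query time caused by privacy of the stored data.

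**Sources of the techniques.** Counting addresses and cell contents separately comes from asymmetric communication complexity [MNSW98]. List queries are a restricted form of the set disjointness problem studied there, with the restriction making them easy without privacy. The fact that privacy bounds mutual information appears in [MMPRTV10].

The chain-rule step in Lemma 5.1 is the pinning argument of Montanari [Mon08] and Raghavendra and Tan [RT12]. Conditional resampling is familiar from the copy construction of Zhang and Yeung [ZY98]. Lemma 6.3 uses soft covering, which goes back to Wyner [Wyn75]. Our grid adapts Rivest's hashing scheme for partial-match retrieval [Riv76].

## 4 The grid mechanism

We begin with three baselines obtained from known techniques. The grid mechanism then interpolates between the two private ones.

### 4.1 Baselines

**Lemma 4.1.** *Without privacy, $O(k\log d)$ bits suffice to answer list queries on keyed inputs exactly with $O(1)$ probes.*

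*Proof.* Store the non-zero rows and their counts in an array. For each attribute, store a dictionary from its values to array positions. Each dictionary takes $O(k\log q)$ bits, for a total of $O(k\log d)$. On query $(j,g,L)$, fetch the row with $y_j=g$, if there is one. Return its count if it occurs in $L$, and $0$ otherwise. ∎

**Lemma 4.2.** *There is an $(\varepsilon,\delta)$-differentially private representation of $O(k\log d)$ bits that has error $O(\min\{\log d,\log(1/\delta)\}/\varepsilon)$ with $O(1)$ probes.*

*Proof.* Add $\mathrm{Lap}(1/\varepsilon)$ noise to every entry and discard entries below $\ln(10d)/\varepsilon$. Round and clamp the survivors and index them by Lemma 4.1. Store an empty index if they do not form a keyed $k$-sparse vector.

With probability at least $0.95$ no zero entry survives. The one entry that can contribute to a given query has error $O(\log(d)/\varepsilon)$ with probability at least $0.95$.

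For $\delta>0$ we may instead add noise only to non-zero entries and use threshold $\ln(1/\delta)/\varepsilon+2$. This is $(\varepsilon,\delta)$-differentially private [KKMN09; ALP21, Section 5.1], and the same argument applies. ∎

**Lemma 4.3 (Hashed counters).** *There is an $\varepsilon$-differentially private representation of $O(k\log d)$ bits that estimates any entry with $O(1)$ probes. For any fixed set of at most $k$ rows, all their estimates have error $O(\log(k)/\varepsilon)$ with probability at least $0.98$.*

*Proof.* Hash the rows universally into $100k^2$ buckets and add $\mathrm{Lap}(1/\varepsilon)$ noise to each bucket total. Let $\tau=\ln(10^4k^2)/\varepsilon$. Store the noisy totals that are at least $\tau$, rounded and clamped, in a dictionary. If there are more than $k$ of them, store none. A row's estimate is the stored value of its bucket, or $0$ if there is none.

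With probability at least $0.99$, every noise value has magnitude below $\tau$, and then at most $k$ totals reach the threshold. With probability at least $0.99$, no row of the given set collides with a different non-zero row. When both events occur, each error is at most $2\tau+1$. ∎

On a keyed input the answer to a list query is the largest listed entry. Returning the largest estimate therefore gives error $O(\log(k)/\varepsilon)$ with $O(t)$ probes.

### 4.2 Sharing noise among attributes

To save probes, we first discard most of the list using a noisy filter. Each filter is shared by $r$ attributes.

> **Algorithm 1: Grid-projection**
>
> **Parameters:** $\varepsilon$ and an integer $1\le r\le\min\{\Delta,\log k\}$. Let $b=\lfloor k^{1/r}\rfloor$ and $n=\lceil\Delta/r\rceil$.
>
> 1. Partition the attributes into $n$ groups of size at most $r$. For a group $J$, let $M_J=\lceil kb^{1-|J|}\rceil$.
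> 2. Draw independent universal hash functions $h_j:[q]\to[b]$ and $f_J:\mathcal U\to[M_J]$. The *$J$-bucket* of row $y$ is $((h_j(y_j))_{j\in J},f_J(y))$.
> 3. Add $\mathrm{Lap}(2n/\varepsilon)$ noise to the total of every bucket of every group. *Mark* the buckets whose noisy total is at least $(2n/\varepsilon)\ln b$.
> 4. For each $J$, $j\in J$ and $c\in[b]$, store the list $\Lambda_{j,c}$ of marked $J$-buckets with $j$-coordinate $c$. If the total length exceeds $200k\Delta$, store empty lists.
> 5. Store the hash functions and the structure of Lemma 4.3 with budget $\varepsilon/2$.

> **Algorithm 2: Grid-estimator**
>
> **Input:** a query $(j,g,L)$. Let $J$ be the group containing $j$.
>
> 1. Read $\Lambda_{j,h_j(g)}$. Keep the rows of $L$ whose $J$-bucket occurs in it.
> 2. Estimate the kept rows by Lemma 4.3. Return the largest estimate, or $0$ if no row was kept.

**Theorem 4.4.** *For $1\le r\le\min\{\Delta,\log k\}$, the grid mechanism is $\varepsilon$-differentially private and uses $O(k\log d)$ bits. On keyed inputs it has error*
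$$O\Big(\frac1\varepsilon\Big(\frac{\log d}{r^2}+\log k\Big)\Big)$$
*with $O(rk^{1-1/r})$ probes.*

*Proof.* The bucket totals have joint $\ell_1$-sensitivity $n$. Step 3 is therefore $(\varepsilon/2)$-differentially private, and composition gives the privacy claim.

*Space.* Since $b^{|J|}\le k$, we have $M_J\ge b$, and each group has between $kb$ and $2kb$ buckets. An empty bucket is marked with probability $1/(2b)$. Each group thus has at most $2k$ marked buckets in expectation, so the limit in Step 4 is exceeded with probability at most $0.01$. Bucket names and list offsets take $O(\log k)$ bits each. The total space is $O(k\Delta\log k)=O(k\log d)$.

*Probes.* Fix a keyed input and a query. At most one non-zero row has value $g$ in attribute $j$, and every other one hashes to $h_j(g)$ with probability at most $1/b$. At most $2k$ buckets have this $j$-coordinate. Hence $\mathbb E|\Lambda_{j,h_j(g)}|\le1+2k/b$.

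Now take $y\in L$ with $x_y=0$. At most $r$ non-zero rows agree with $y$ on an attribute in $J$, and each shares its bucket with probability at most $1/M_J\le1/b$. Each remaining non-zero row shares its bucket with probability at most $1/(kb)$. So $y$ is kept with probability at most $(r+2)/b$. By Markov's inequality, the query uses $O(rk/b)$ probes with probability at least $0.99$.

*Error.* Suppose that $L$ contains a non-zero row $y$. With probability $0.99$, the noise in its bucket is at least $-(2n/\varepsilon)\ln50$. In that case either $y$ is kept, or
$$x_y\le\frac{2n}{\varepsilon}\ln(50b)=O\Big(\frac{\Delta\log k}{r^2\varepsilon}\Big).$$
With probability at least $0.98$, all listed rows are estimated within $O(\log(k)/\varepsilon)$. The total failure probability is at most $0.05$. ∎

## 5 Multilevel pinning

This section proves an information inequality that does not involve privacy. All random variables in it are finite.

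Let $Z,W_1,\dots,W_\Delta$ be independent, and write $W=(W_1,\dots,W_\Delta)$. The $j$th *view* of $Z$ is $V_j=U_j(Z,W_j)$ for a function $U_j$. We assume that for each value of $W_j$ the view takes at most $e^\ell$ values, where $\ell\ge1$.

Let $R$ have an arbitrary joint distribution with $(Z,W)$. Randomness is *fresh* if it is independent of $(R,Z,W)$ and of everything drawn earlier. A *sample of type $j$* is a pair $(W',U_j(Z,W'))$, where $W'$ is a fresh draw from the law of $W_j$.

Fix integers $r,N\ge1$ and put
$$m=\lceil\Delta N\ell^{1/r}\rceil .$$
Let $O_j$ consist of a fresh uniform number $n_j\in\{0,\dots,m-1\}$ together with $n_j$ samples of type $j$. Write $O=(O_1,\dots,O_\Delta)$ and $C_j=(W,O_{\le j})$.

### 5.1 Building the levels

For $j=1,\dots,\Delta$ in turn, we construct variables $A_j^0,\dots,A_j^r$. For $0\le s\le r$, write
$$F_j^s=(A_i^{s'}:i\le j,\ s\le s'\le r-1),\qquad G_j^s=(C_j,F_{j-1}^s).$$
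Thus $G_j^s$ determines $G_j^{s+1}$, and $G_j^r=C_j$. The construction is as follows.

* Let $A_j^0=V_j$.
* For $1\le s\le r$, let $A_j^s$ consist of $N$ independent draws from the conditional law of $V_j$ given $G_j^{s-1}$, made with fresh randomness.

The construction never looks at $R$. By induction, rounds $1,\dots,j$ use only $Z$, $W_{\le j}$ and fresh randomness. Indeed, $W_{>j}$ is independent of these variables and so does not affect the conditional laws.

The first lemma says that the last level carries almost no information.

**Lemma 5.1.** *For every $j$, we have $I(R;A_j^r\mid C_j)\le1$.*

*Proof.* Let $\sigma_j^s=I(F_j^s;Z\mid C_j)$, with $\sigma_0^s=0$. We first show that
$$I(V_j;F_{j-1}^s\mid C_j)\le\sigma_{j-1}^s/m. \tag{1}$$
Put $F=F_{j-1}^s$ and $C=(W_{<j},O_{<j})$, and let $E_1,\dots,E_m$ be samples of type $j$. The variables $W_{\ge j}$ are independent of $(Z,F,C)$. So $W_{>j}$ can be dropped from the conditioning, and $(W_j,V_j)$ can play the role of $E_{n_j+1}$. The left side of (1) is therefore at most
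$$\frac1m\sum_{n=0}^{m-1}I(E_{n+1};F\mid C,E_{\le n})=\frac1mI(E_{\le m};F\mid C)\le\frac1mI(Z;F\mid C)=\frac{\sigma_{j-1}^s}{m}.$$

Next let $1\le s\le r$. The draws in $A_j^s$ are independent given $G_j^{s-1}$, and each has the same joint law with $G_j^{s-1}$ as $V_j$. By (F1), the chain rule and (1),
$$
\begin{aligned}
I(A_j^s;G_j^{s-1}\mid G_j^s)&\le N\,I(V_j;G_j^{s-1}\mid G_j^s)\\
&\le N\,I(V_j;F_{j-1}^{s-1}\mid C_j)\le\frac Nm\,\sigma_{j-1}^{s-1}.
\end{aligned}\tag{2}
$$

For $s\le r-1$, the variables $A_j^{s'}$ with $s'>s$ are generated from $G_j^s$ and fresh randomness. Hence
$$\sigma_j^s=I(F_{j-1}^s;Z\mid C_j)+I(A_j^s;Z\mid G_j^s).$$
The first term is at most $\sigma_{j-1}^s$, because $O_j$ is generated from $Z$ and fresh randomness. The second term is at most $\ell$ when $s=0$. When $s\ge1$, data processing bounds it by (2). Summing over $j$ and using induction on $s$ gives
$$\sigma_j^s\le\Delta\ell\,(\Delta N/m)^s\qquad(0\le s\le r-1).$$

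Finally, $A_j^r$ is generated from $G_j^{r-1}$ and fresh randomness. Data processing and (2) give
$$I(R;A_j^r\mid C_j)\le\frac Nm\,\sigma_{j-1}^{r-1}\le\ell\,(\Delta N/m)^r\le1.\qquad∎$$

**Lemma 5.2.** *For $0\le s\le r-1$, we have $\sum_jI(R;A_j^s\mid G_j^s)\le I(R;Z\mid W)$.*

*Proof.* Expand $I(R;O,F_\Delta^s\mid W)$ by the chain rule. In round $j$, reveal first $O_j$, then $A_j^s$, and then the higher levels. Each term of the stated sum occurs in this expansion, and the other terms are non-negative. Since $(O,F_\Delta^s)$ is generated from $(Z,W)$ and fresh randomness, the total is at most $I(R;Z\mid W)$. ∎

### 5.2 Adding up the evidence

A *test* is a function $T_j(y,\omega,v)\in\{0,1\}$ of a possible value of $(R,W_j,V_j)$. For fixed $y$ and $\omega$, let
$$\beta_j(y,\omega,O_{\le j})=\Pr\big[T_j(y,\omega,U_j(Z,\omega))=1\ \big|\ O_{\le j}\big].$$
This is the passing probability predicted from the samples alone.

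**Theorem 5.3 (Multilevel pinning).** *For any tests $T_1,\dots,T_\Delta$,*
$$
\begin{aligned}
\ln(1+N)\sum_j\Pr[T_j(R,W_j,V_j)=1]\ \le\ &\sum_j\mathbb E\ln\big(1+N\beta_j(R,W_j,O_{\le j})\big)\\
&+r\,I(R;Z\mid W)+\Delta(r\ln2+1).
\end{aligned}
$$

*Proof.* Fix $j$. For each fixed $y$, define
$$
\begin{aligned}
Y^0(y)&=1+N\,T_j(y,W_j,V_j),\\
Y^s(y)&=1+\sum_{v\text{ in }A_j^s}T_j(y,W_j,v)&&(1\le s\le r),\\
M^s(y)&=1+N\Pr[T_j(y,W_j,V_j)=1\mid G_j^s]&&(0\le s\le r).
\end{aligned}
$$
The tower property gives $\mathbb E[Y^s(y)\mid G_j^s]=M^s(y)$. By (F3),
$$\mathbb E\ln Y^s(R)\le\mathbb E\ln M^s(R)+I(R;A_j^s\mid G_j^s). \tag{3}$$

Let $s<r$. Given $(R,G_j^s)$, the variable $Y^{s+1}(R)-1$ is binomial with parameters $N$ and $\theta$, where $M^s(R)=1+N\theta$. For $\theta>0$,
$$\mathbb E\frac1{1+\mathrm{Bin}(N,\theta)}=\frac{1-(1-\theta)^{N+1}}{(N+1)\theta}\le\min\Big\{1,\frac1{N\theta}\Big\}\le\frac2{1+N\theta}.$$
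The final bound also holds for $\theta=0$. Jensen's inequality now gives
$$\mathbb E\ln M^s(R)\le\mathbb E\ln Y^{s+1}(R)+\ln2. \tag{4}$$

Applying (3) and (4) alternately yields
$$\mathbb E\ln Y^0(R)\le\mathbb E\ln M^r(R)+r\ln2+\sum_{s=0}^rI(R;A_j^s\mid G_j^s).$$
The left side equals $\ln(1+N)\Pr[T_j(R,W_j,V_j)=1]$. Since $W$ is independent of $(Z,O)$, we have $M^r(y)=1+N\beta_j(y,W_j,O_{\le j})$. Sum over $j$, using Lemma 5.2 for $s<r$ and Lemma 5.1 for $s=r$. ∎

## 6 The lower bound

Fix mixing distributions $\nu_{j,g}$ on lists of length $t\le k$. Fix an $(\varepsilon,\delta)$-differentially private representation that has error $\alpha$ with $p$ probes for the queries in their supports. We assume
$$2\alpha+1\le d,\qquad\delta\le(\varepsilon/\ln2d)^2,\qquad8\varepsilon\alpha+4\le\ln(1/\delta). \tag{5}$$
The last two conditions hold automatically under pure privacy.

### 6.1 The hard input

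Let $\lambda=\lfloor2\alpha\rfloor+1$. Draw independent uniform rows $X_1,\dots,X_k$, and give count $\lambda$ to each row in the set $\{X_1,\dots,X_k\}$. This input fails to be keyed with probability at most $\Delta k^2/(2q)\le1/200$. Write $R=X_1$, with attributes $R_1,\dots,R_\Delta$.

The next lemma is our only use of privacy.

**Lemma 6.1.** $I(R;\xi,Z)\le2\varepsilon\alpha+5$.

*Proof.* Let $P_y$ be the law of $(\xi,Z)$ given $R=y$, and let $P$ be its unconditional law. Let $P_\varnothing$ be its law when the input is formed from $X_2,\dots,X_k$ alone. Group privacy gives
$$P_y(E)\le e^{\lambda\varepsilon}P_\varnothing(E)+\delta',\qquad\delta'=\lambda e^{\lambda\varepsilon}\delta .$$
We have $\lambda\varepsilon\le2\varepsilon\alpha+1$ and $\lambda\le e^{\lambda\varepsilon}/\varepsilon$. By (5), $\delta'\le e^{2\lambda\varepsilon}\delta/\varepsilon\le\sqrt\delta/\varepsilon\le1/\ln2d$.

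Let $E_y$ be the event that the density of $P_y$ exceeds $2e^{\lambda\varepsilon}$ times that of $P_\varnothing$. Then $P_y(E_y)\le P_y(E_y)/2+\delta'$, so $P_y(E_y)\le2\delta'$.

Put $\bar P=(P+P_\varnothing)/2$. The density ratio $P_y/\bar P$ is at most $4e^{\lambda\varepsilon}$ outside $E_y$. It is at most $2d$ everywhere, since $P\ge P_y/d$. Hence
$$D(P_y\|\bar P)\le\lambda\varepsilon+\ln4+2\delta'\ln2d\le2\varepsilon\alpha+5,$$
and (F2) completes the proof. ∎

We turn the query algorithm into a decision procedure. It says *yes* if it returns a value greater than $\alpha$ within $p$ probes. Otherwise it is stopped and says *no*. We pad it to exactly $p$ probes.

For each attribute $j$ we consider two experiments. In both, the query is generated from $R$ and fresh randomness.

* **Miss.** The query is $Q=(j,R_j,L)$ with $L\sim\nu_{j,R_j}$.
* **Hit.** The pair $(R,Q)$ has the law of $(L_i,Q)$, where $Q\sim\nu_j$ and $i$ is uniform in $[t]$. This is consistent because $L_i$ is uniform on $\mathcal U$.

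On a keyed input, the answer in the hit experiment is $\lambda$. In the miss experiment it is $0$ unless $R\in L$, which has probability at most $t/q^{\Delta-1}\le1/200$. The *advantage*
$$\frac1\Delta\sum_j\Big(\Pr_{\mathrm{miss},j}[\text{no}]-\Pr_{\mathrm{hit},j}[\text{no}]\Big)$$
is therefore at least $1/3-3/200>0.3$.

The advantage conditioned on $\xi$ is at most $1$, so it is at least $0.2$ with probability at least $1/8$. By Lemma 6.1 and Markov's inequality, the information between $R$ and $Z$ at a given value of $\xi$ exceeds
$$B:=10(2\varepsilon\alpha+5)$$
with probability at most $1/10$.

We can thus fix a value of $\xi$ for which the advantage is at least $0.2$ and $I(R;Z)\le B$. We condition on it for the rest of the section. The query algorithm is now deterministic, the rows remain independent and uniform, and the law of $Z$ still depends on them symmetrically. Put $\kappa=1+B/\Delta$.

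### 6.2 Random queries expose a row

The *transcript* $\pi(Z,Q)$ consists of the probed addresses, their contents, and the decision. A fixed memory produces at most $2S^p$ transcripts as the query varies. A fixed query produces at most $2^{pw}$ transcripts as the memory varies.

Let $\mathcal Z_\pi$ be the set of memories that agree with the cell contents recorded in $\pi$. If a query produces $\pi$ on some memory, then it produces $\pi$ exactly on $\mathcal Z_\pi$. When $\Pr[Z\in\mathcal Z_\pi]>0$, define
$$\rho_\pi(y)=\frac{\Pr[Z\in\mathcal Z_\pi\mid R=y]}{\Pr[Z\in\mathcal Z_\pi]}.$$
For a parameter $H\ge1$, we say that $\pi$ *exposes* $y$ if $\rho_\pi(y)\ge H$. For fixed $Q$ and $y$, the variable $\rho_{\pi(Z,Q)}(y)$ has mean $1$. Hence
$$\Pr[\pi(Z,Q)\text{ exposes }y]\le1/H. \tag{6}$$

The stored row $R$, in contrast, is exposed with constant probability.

**Lemma 6.2.** *Suppose that $t\ge12800H^2\ln(160HS^p)$. Then*
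$$\frac1\Delta\sum_j\Pr_{\mathrm{miss},j}[\pi(Z,Q)\text{ exposes }R]\ge0.15 .$$

*Proof.* Fix $j$ and define
$$f_\pi(y)=\rho_\pi(y)\cdot\mathbf 1[\pi\text{ says no and does not expose }y]\in[0,H].$$
Write $\mathbb E_0$ for expectation when $Z$ and $Q=(j,g,L)\sim\nu_j$ are independent and $\pi=\pi(Z,Q)$.

In both experiments, $Q$ and $Z$ are independent given $R$. For a fixed query, conditioning on $R=y$ multiplies the probability of transcript $\pi$ by $\rho_\pi(y)$. Given $Q$, the row $R$ is uniform on $\mathcal U_{j,g}$ in the miss experiment, and is a uniformly chosen list element in the hit experiment. Therefore
$$
\begin{aligned}
\Pr_{\mathrm{miss},j}[\text{no, and }R\text{ not exposed}]&=\mathbb E_0\Big[\frac1{|\mathcal U_{j,g}|}\sum_{y\in\mathcal U_{j,g}}f_\pi(y)\Big],\\
\Pr_{\mathrm{hit},j}[\text{no, and }R\text{ not exposed}]&=\mathbb E_0\Big[\frac1t\sum_{i=1}^tf_\pi(L_i)\Big].
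\end{aligned}
$$

Fix $Z$ and $g$, and let $\gamma=1/(40H)$. At most $2S^p$ functions $f_\pi$ can arise as $L$ varies. Apply Definition 2.1 to each $f_\pi/H$. The two averages differ by at most $\gamma H$ for all these functions at once, except with probability $4S^pe^{-\gamma^2t/8}\le\gamma$.

The two displayed probabilities thus differ by at most $2\gamma H=0.05$. It follows that
$$\Pr_{\mathrm{miss},j}[R\text{ exposed}]\ge\Pr_{\mathrm{miss},j}[\text{no}]-\Pr_{\mathrm{hit},j}[\text{no}]-0.05 .$$
Averaging over $j$ proves the lemma. ∎

### 6.3 Making the queries independent of the memory

Theorem 5.3 requires queries that are independent of $Z$, whereas the miss queries depend on $R$. We hide each of them in a bundle of
$$K=\lceil1600e^{40\kappa}\rceil$$
queries. Let $\mu_j=\nu_j^{\otimes K}$.

**Lemma 6.3.** *There are random bundles $W_j\sim\mu_j$, defined jointly with $(R,Z)$, such that:*

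1. *$Z,W_1,\dots,W_\Delta$ are independent.*
2. *$I(R;Z\mid W)\le2\kappa\Delta$, and $I(W_j;Z\mid R)\le2$ for every $j$.*
3. *Under the hypothesis of Lemma 6.2, the probability that the transcript of some query in $W_j$ exposes $R$ is at least $0.1$ on average over $j$.*

*Proof.* Form $\widetilde W_j$ by placing a miss query for attribute $j$ at a uniformly random position among $K-1$ independent draws from $\nu_j$. This uses only $R_j$ and fresh randomness.

*The bundles are nearly independent of the memory.* Condition on $(Z,\widetilde W_{<j})$. Let $f$ be the conditional density of $R_j$ with respect to the uniform distribution on $[q]$, and let $D_j$ be its divergence from that distribution. Since the attributes of $R$ are independent,
$$\sum_j\mathbb ED_j=\sum_jI(R_j;Z,\widetilde W_{<j})\le\sum_jI(R_j;Z,R_{<j})=I(R;Z)\le B.$$

The conditional density of $\widetilde W_j$ with respect to $\mu_j$ is $\varphi=\frac1K\sum_{i=1}^Kf(g_i)$, where $g_i$ is the attribute value of the $i$th query. Its total variation distance from $\mu_j$ is $v_j=\mathbb E_{\mu_j}(1-\varphi)_+$.

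Put $\Gamma=e^{40\kappa}$ and $f'=f\cdot\mathbf 1[f\le\Gamma]$. Since $z\ln z\ge-1$ for $z\ge0$, the uniform mean of $f'$ is at least $1-(D_j+1)/\ln\Gamma$. Its variance is at most $\Gamma$. Bounding $\varphi$ below by the average of the $f'(g_i)$ gives
$$v_j\le\frac{D_j+1}{\ln\Gamma}+\sqrt{\Gamma/K}.$$
Consequently $\frac1\Delta\sum_j\mathbb Ev_j\le\frac1{40}+\frac1{40}=0.05$.

*Exact independence.* Using fresh randomness, set $W_j=\widetilde W_j$ with probability $\min\{1,1/\varphi(\widetilde W_j)\}$. Otherwise redraw $W_j$ from the density $(1-\varphi)_+/v_j$ with respect to $\mu_j$.

Given $(Z,\widetilde W_{<j})$, a redraw has probability $v_j$, and $W_j$ has law exactly $\mu_j$. Conditioning also on $W_{<j}$ changes nothing, since $W_{<j}$ is generated from $(Z,\widetilde W_{<j})$ and fresh randomness. This proves part 1. Part 3 follows from Lemma 6.2, because redraws have average probability at most $0.05$.

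*The information added by redrawing.* Consider $W_j$ together with the bit that records whether it was redrawn. Compare its conditional law with a rule that does not use $Z$: toss a fair coin, and accordingly keep $\widetilde W_j$ or draw from $\mu_j$.

The log-likelihood ratio is at most $\ln2$ when the bundle is kept, and at most $\ln2+\ln(1/v_j)$ when it is redrawn. Its expectation is at most $\ln2+\mathbb E[v_j\ln(1/v_j)]<2$. By (F2),
$$I(W_j;Z\mid R,\widetilde W,W_{<j})\le2\qquad\text{and}\qquad I(W_j;Z\mid R,\widetilde W)\le2.$$
Also $I(\widetilde W;Z\mid R)=0$. The chain rule now gives $I(W_j;Z\mid R)\le2$ and
$$I(R;Z\mid W)\le I(R,\widetilde W,W;Z)\le B+2\Delta\le2\kappa\Delta.\qquad∎$$

### 6.4 Bounding the number of probes

**Theorem 6.4.** *There is an absolute constant $C$ such that the following holds. Consider an $(\varepsilon,\delta)$-differentially private representation with $S$ cells of $w$ bits. Suppose that it has error $\alpha$ with $p$ probes on keyed inputs, for the queries in the supports of mixing distributions on lists of length $t\le k$, and that (5) holds. Then for every integer $r\ge1$,*
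$$p\ \ge\ e^{-Cr(1+\varepsilon\alpha/\Delta)}\cdot\min\Big\{\frac t{\log2S},\ \frac{k^{r/(r+1)}}{\Delta^2w}\Big\}.$$

*Proof.* Set
$$N=\lceil e^{80r\kappa}\rceil,\qquad H=NK,\qquad\ell=Kpw,\qquad m=\lceil\Delta N\ell^{1/r}\rceil .$$
Suppose for contradiction that both
$$t\ge12800H^2\ln(160HS^p)\qquad\text{and}\qquad\Delta m\ell\le k. \tag{7}$$

Take the bundles of Lemma 6.3, and let $V_j$ be the $K$ transcripts of the queries in $W_j$. For fixed $W_j$, this view takes at most $2^{Kpw}\le e^\ell$ values. Let $T_j(y,W_j,V_j)$ indicate that one of these transcripts exposes $y$. Let $O$ be the samples of Section 5.

The samples say little about $R$. Their number and their queries are independent of the input, and given these, $O$ takes at most $e^{\Delta m\ell}$ values. The pairs $(X_i,O)$ all have the same law. By (F1) and (7),
$$I(R;O)\le\frac1kI(X_1,\dots,X_k;O)\le\frac{\Delta m\ell}k\le1.$$
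Since $O$ is generated from $Z$ and fresh randomness,
$$I(R,W_j;O)\le I(R;O)+I(W_j;Z\mid R)\le3.$$

For fixed $y$ and $\omega$, inequality (6) gives $\mathbb E\,\beta_j(y,\omega,O_{\le j})\le K/H=1/N$. Applying (F3), with $(R,W_j)$ in place of $R$, we obtain
$$\mathbb E\ln\big(1+N\beta_j(R,W_j,O_{\le j})\big)\le\ln2+3.$$

Now apply Theorem 5.3, divide by $\Delta$, and use Lemma 6.3:
$$0.1\ln(1+N)\le(\ln2+3)+2r\kappa+r\ln2+1<8r\kappa .$$
This contradicts the choice of $N$. So one of the inequalities in (7) fails.

If the first fails, then $p\ge t/(O(H^3)\log2S)$. If the second fails, then $2\Delta^2N\ell^{1+1/r}>k$, and hence $p\ge k^{r/(r+1)}/(2\Delta^2NKw)$. The theorem follows because $H=NK=e^{O(r\kappa)}$ and $\kappa=O(1+\varepsilon\alpha/\Delta)$. ∎

## 7 Combined bounds

We first locate the error at which constant probe complexity becomes possible.

**Theorem 7.1.** *Let $\Delta=k^{o(1)}$, $w=\Theta(\log d)$ and $0\le\delta\le(\varepsilon/\ln2d)^2$. Consider all list queries of length at most $k$ on keyed inputs, and put*
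$$\alpha^*=\min\{\log d,\log(1/\delta)\}/\varepsilon .$$

1. *There is an $(\varepsilon,\delta)$-differentially private representation of $O(k\log d)$ bits that has error $O(\alpha^*)$ with $O(1)$ probes.*
2. *Every $(\varepsilon,\delta)$-differentially private representation with $d^{O(1)}$ cells and error $o(\alpha^*)$ needs $k^{1-o(1)}$ probes.*

*Proof.* Part 1 is Lemma 4.2. For part 2, use lists of $t=k$ independent rows. If $\alpha=o(\alpha^*)$, then (5) holds for large $k$, and $1+\varepsilon\alpha/\Delta=o(\log k)$. Let $r\to\infty$ slowly enough that $r(1+\varepsilon\alpha/\Delta)=o(\log k)$. Each of $\Delta$, $w$ and $\log2S$ is $k^{o(1)}$, so Theorem 6.4 gives the claim. ∎

Below this error, the grid mechanism is optimal up to the constant multiplying $1/r$ in the exponent.

**Theorem 7.2.** *There is a constant $c$ such that the following holds. Let $\log k\le\Delta\le(\log k)^{O(1)}$ and $w=\Theta(\log d)$, and let $2\le r\le\sqrt{\log k}$ be an integer. Consider all list queries of length at most $k$ on keyed inputs. Among $\varepsilon$-differentially private representations with $d^{O(1)}$ cells and error $c\log(d)/(r^2\varepsilon)$, the least number of probes is $k^{1-\Theta(1/r)}$. The upper bound uses $O(k\log d)$ bits.*

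*Proof.* Since $k^{1/r}\ge2^{\sqrt{\log k}}$, polylogarithmic factors are $k^{o(1/r)}$. Since $r^2\le\Delta$, we have $\log k=O(\log(d)/r^2)$. Theorem 4.4 therefore gives the upper bound for a large enough $c$.

For the lower bound, (5) holds for large $k$, and $1+\varepsilon\alpha/\Delta=O(\log(k)/r^2)$. Theorem 6.4 with $t=k$ and the same $r$ gives $p\ge k^{1-O(1/r)}$. ∎

### 7.1 Shortening the queries

A *walk query* is a list query whose list is a walk on $\lceil\log d\rceil$ vertices in the constant-degree expander on $\mathcal U_{j,g}$ from Section 2. It is described by $O(\log d)$ bits.

**Theorem 7.3.** *The following statements hold for keyed inputs and $\varepsilon$-differential privacy. In both, a query occupies $O(1)$ words.*

1. *Let $\Delta=\lfloor k^{1/10}\rfloor$ and $w=\Theta(\log d)$. For walk queries, a private representation with $k^{O(1)}$ cells and error $o(\log(d)/\varepsilon)$ needs $(\log d)^{1-o(1)}$ probes. In $O(k\log d)$ bits, $O(1)$ probes suffice without privacy, and $O(\log d)$ probes suffice privately for error $O(\log\log(d)/\varepsilon)$.*
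2. *Let $\Delta=k^{o(1)}$, $t=\lfloor\sqrt k\rfloor$ and $w=\Theta(t\log d)$. For lists of length $t$, a private representation with $d^{O(1)}$ cells and error $o(\log(d)/\varepsilon)$ needs $k^{1/2-o(1)}$ probes. Without privacy, a word RAM answers exactly in $O(1)$ time from $O(k\log d)$ bits.*

*Proof.* For part 1, random walks are mixing, so Theorem 6.4 applies with $r=1$. The exponential factor is $k^{-o(1)}$. Both $t/\log2S$ and $\sqrt k/(\Delta^2w)$ are $\Omega(\Delta)$. Hence $p\ge\Delta k^{-o(1)}=(\log d)^{1-o(1)}$. The upper bounds are Lemmas 4.1 and 4.3, since $\log k=\Theta(\log\log d)$.

For part 2, choose $r$ as in Theorem 7.1. Both terms in the minimum are then $k^{1/2-o(1)}$. For the upper bound, Lemma 4.1 retrieves one row. The list fits in $O(1)$ words, so that row can be compared with all listed rows in constant time by word-parallel comparison [FW93]. ∎

There are only $d^{O(1)}$ walk queries. Tabulating the answers of the hashed counters therefore gives low error and constant access in $d^{O(1)}$ cells. In the setting of part 1, any two of low error, $O(k\log d)$ space and $O(1)$ probes can be achieved privately, but all three cannot.

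## 8 Suggestions to Practitioners

If an application reads single entries, ALP and its successors offer both accuracy and speed. If it must answer list queries through many attributes with few probes, thresholding followed by ordinary indexing has asymptotically optimal error in the setting of Theorem 7.1. The grid mechanism is an option when longer scans are acceptable. The constants in our lower bound are large, so it describes the asymptotic trade-off and should not be used to choose parameters.

## 9 Open problems

Our non-private index is fast because its input is keyed. Is there a comparable separation for counting queries that have a constant-probe, near-linear-space data structure on every $k$-sparse input? Sums over the edges of a bounded-degree random hypergraph are a candidate. Our proof does not cover them, because it uses the independence of a row's attributes. It also remains to determine the constant in the exponent of Theorem 7.2.
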